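# Fixed-Parameter Feature Selection in Model-Based Reinforcement Learning from Smoothed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $d$ binary state features and a fixed dataset of transitions, we want to choose at most $k$ features to use as a state abstraction. Comparing all subsets takes time $d^{\Theta(k)}$. We show that enumeration can be avoided in any finite MDP, provided the data distribution is smoothed by a random reweighting of the features and covers the abstract states of every $2k$ features. Our loss bound depends on the approximation error of the best subset. That error is zero whenever $Q^*$ depends on $k$ features, even if rewards and transitions depend on all $d$. The sample size is logarithmic in $d$ and polynomial in the horizon. If the features are independent given the action, the running time is near-linear in $d$ and a polynomial of fixed degree in the horizon and inverse accuracy, times a factor that depends on $k$, the coverage, the smoothing and the confidence. For correlated features with bounded covariance norm, the time is still near-linear in $d$, but its degree in the horizon and inverse accuracy grows with $k$.

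## 1. Introduction

This paper concerns reinforcement learning (RL) from a fixed dataset when states come with many features and only a few are needed to act well. Each subset of features defines an abstraction, which merges the states that agree on it. A small subset makes the model easy to estimate, but the wrong subset gives a poor policy.

Jiang, Kulesza & Singh (2015) showed how to choose among successive refinements, with no assumption on the domain and a loss bound governed by the best candidate. They left feature selection as an open direction. Subsets of features are not nested, and there are about $d^k$ of size $k$. The lack of nesting can be handled by comparing two candidates on their common refinement, as in Xie & Jiang (2021). We address the number of candidates.

Some assumption on the data appears necessary, because with uniformly distributed features the problem contains sparse noisy parity. In supervised learning, a random perturbation of the feature distribution removes this obstacle, since a relevant feature then becomes individually correlated with the label (Kalai et al., 2009). In RL the label $Q^*$ is never observed. We see rewards and transitions, which can depend on every feature even when $Q^*$ does not. Irrelevant features can therefore pass a significance test by a much wider margin than relevant ones.

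Our algorithm grows feature sets one feature at a time and ranks the possible extensions by leverage scores computed from the estimated model. Suppose the data are smoothed, cover the abstract states of every $2k$ features, and have independent features given the action. We prove that the algorithm needs to examine a number of abstractions that is independent of $d$ and, for fixed $k$, only *polylogarithmic* in the horizon and inverse accuracy. The approximation term in its loss bound is within a constant factor of the one Jiang et al. obtain when the best abstraction is known.

When the smoothing, the confidence and the lower bounds on feature and action probabilities are constants, the guarantee at accuracy $\epsilon$ is

$$
\text{samples: } \frac{2^{O(k)}\log d}{(1-\gamma)^4\epsilon^4},
\qquad
\text{time: } 2^{O(k^2)}\, d\log d\cdot \mathrm{poly}\Big(\frac1{1-\gamma},\frac1\epsilon\Big),
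$$

where the degree of the polynomial does not depend on $k$. To our knowledge, this is the first fixed-parameter guarantee for feature selection from i.i.d. transitions with unrestricted dynamics.

Section 2 states the problem. Section 3 bounds the loss of selecting from a short list. Section 4 shows how to build the list, extends the result to correlated features, and examines the assumptions. Section 5 discusses related work and Section 6 concludes.

## 2. Preliminaries

### 2.1. Markov Decision Processes

Let $M=\langle S,A,P,R,\gamma\rangle$ be a finite MDP. Rewards may be random and are scaled to $[0,1-\gamma]$, so values lie in $[0,1]$. For $Q:S\times A\to[0,1]$, put $V_Q(s)=\max_aQ(s,a)$ and

$$(BQ)(s,a)=R(s,a)+\gamma\langle P(s,a,\cdot),V_Q\rangle .$$

The fixed point of $B$ is $Q^*$. We use two standard facts.

* **(F1)** If $T$ is a $\gamma$-contraction with fixed point $Q_T$, then $\|Q-Q_T\|_\infty\le\|TQ-Q\|_\infty/(1-\gamma)$.
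* **(F2)** If $\pi$ is greedy for $Q$, then $\|V^*-V^\pi\|_\infty\le 2\|Q-Q^*\|_\infty/(1-\gamma)$ (Singh & Yee, 1994).

### 2.2. Feature Abstractions

We are given features $\phi_1,\dots,\phi_d:S\to\{0,1\}$. For $K\subseteq[d]$, a *$K$-cell* is an equivalence class of states that agree on the features in $K$. A Q-function is *$K$-measurable* if, for each action, it is constant on each $K$-cell.

**Data.** The dataset $D$ consists of $n$ independent tuples $(s,a,r,s')$, with $(s,a)$ drawn from a distribution $p$ and $(r,s')$ drawn from $M$. States are observed through their features. We write $D_{C,a}$ for the tuples with $s\in C$ and action $a$.

**Model.** Let $(B_D^KQ)(s,a)$ be the average of $r+\gamma V_Q(s')$ over $D_{C,a}$, where $C$ is the $K$-cell of $s$. An empty average is zero. The fixed point $Q_D^K$ of $B_D^K$ is the certainty-equivalence value function under abstraction $K$. For its greedy policy $\pi$, define $\mathrm{Loss}(K,D)=\|V^*-V^\pi\|_\infty$.

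We measure the quality of a feature set without reference to $p$.

**Definition 1.** A *weighting* $w$ for $J\subseteq[d]$ gives a distribution on $C$ for each $J$-cell $C$ and each action. Let $B_w^JQ$ be the $w$-average of $BQ$ within each cell, and let $Q_w^J$ be the fixed point of $B_w^J$. Define

$$\mathrm{Appr}(J)=\sup_w\|BQ_w^J-Q_w^J\|_\infty .$$

Thus $\mathrm{Appr}(J)=0$ exactly when $Q^*$ is $J$-measurable, which is the $Q^*$-irrelevance of Li et al. (2006).

If $J$ is an approximate homomorphism with reward error $\epsilon_R$ and transition error $\epsilon_T$, then $\mathrm{Appr}(J)\le2\epsilon_R+\gamma\epsilon_T$. Indeed, for $J$-measurable $Q$, the function $BQ$ is within $\epsilon_R+\gamma\epsilon_T/2$ of a $J$-measurable function (Jiang et al., 2015, Lemma 3). It therefore varies by at most twice that amount in a cell.

### 2.3. Problem Statement

Given $k\ge1$, we want a set $\hat K$ of at most $k$ features whose loss is controlled by $\min_{|J|\le k}\mathrm{Appr}(J)$. Our assumptions concern only the data.

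**Assumption 1 (Smoothed data).** The MDP, the features and a fully supported distribution $p_0$ on $S\times A$ are fixed arbitrarily. Then $\theta$ is drawn once, uniformly from $[-\sigma,\sigma]^d$, where $0<\sigma\le1/2$. All the data come from

$$p_\theta(s,a)\ \propto\ p_0(s,a)\prod_{i=1}^d\Big(1+\theta_i\big(\phi_i(s)-\mu_i(a)\big)\Big),\qquad \mu_i(a)=\mathbb E_{p_0}[\phi_i\mid a].$$

The learner knows neither $p_0$ nor $\theta$.

We call $p_\theta$ *$\alpha$-covering* if $p_\theta(C,a)\ge\alpha$ for every action $a$ and every $K$-cell $C$ with $|K|\le2k$. Throughout, $0<\alpha\le1/|A|$. Individual states may have arbitrarily small probability.

The main theorem also uses the next assumption, which Section 4.3 removes.

**Assumption 2 (Independent features).** Under $p_0$, the features are mutually independent given the action.

In this case the features remain independent given the action under $p_\theta$. The action probabilities are unchanged, and feature $i$ has mean $\mu_i+\theta_i\mu_i(1-\mu_i)$. This is a smoothed product distribution of the kind studied by Kalai et al. (2009). If every $\mu_i(a)$ lies in $[\beta,1-\beta]$, then every $p_\theta$ is $\alpha$-covering with $\alpha=(\beta/2)^{2k}\min_ap_0(a)$. No independence is assumed for the next state.

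## 3. Selecting from a Short List

Given a list $\mathcal K$ of feature sets, choose

$$\hat K\in\arg\min_{K\in\mathcal K}\ \max_{K'\in\mathcal K}\big\|Q_D^{K\cup K'}-Q_D^K\big\|_\infty, \tag{1}$$

with the norm taken over the cells that occur in $D$. Pairwise rules of this kind go back to Goldenshluger & Lepski (2011) in statistics and Xie & Jiang (2021) in RL.

**Proposition 1.** *Suppose that for all $K,K'\in\mathcal K$, every $(K\cup K')$-cell occurs in $D$ with every action. Suppose some $K^*\in\mathcal K$, some Q-function $Q$ and some $\xi\geq 0$ satisfy*

$$\|BQ-Q\|_\infty\le\xi,\qquad \|B_D^{K^*\cup K}Q-Q\|_\infty\le\xi\quad\text{for all }K\in\mathcal K .$$

*Then $\mathrm{Loss}(\hat K,D)\le8\xi/(1-\gamma)^2$.*

*Proof.* Let $e=\xi/(1-\gamma)$. By (F1), $Q^*$ and every $Q_D^{K^*\cup K}$, including $Q_D^{K^*}$, lie within $e$ of $Q$. The objective in (1) is therefore at most $2e$ at $K^*$, and hence also at $\hat K$. So

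$$\|Q_D^{\hat K}-Q^*\|_\infty\le\|Q_D^{\hat K}-Q_D^{\hat K\cup K^*}\|_\infty+2e\le4e .$$

Apply (F2). □

Applying (1) to all sets of size $k$ requires about $d^{2k}$ comparisons. It remains to find a much shorter list that still contains a suitable $K^*$.

## 4. Proposed Algorithm and Theoretical Analysis

For a set $K$ with $|K|<k$, define the *outcome vector* of a transition by

$$o_K=\big(r,\ (\mathbf 1\{s'\in C'\})_{K\text{-cells }C'}\big).$$

It has at most $q=2^k$ coordinates, each in $[0,1]$. Its mean over $D_{C,a}$ is the estimated model at $(C,a)$.

The *leverage score* of row $i$ of a matrix is the maximum of $x_i^2/\|x\|_2^2$ over nonzero $x$ in the column space. The scores are the diagonal entries of the orthogonal projector onto that space, so they sum to the rank.

**Algorithm 1** Propose$(D,K,m,b)$

For each $K$-cell $C$ and action $a$ with $D_{C,a}\neq\emptyset$:

1. For each $i\notin K$, compute the empirical covariance vector $\hat v_i$ between $\phi_i(s)$ and $o_K$ on $D_{C,a}$.
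2. Let the *pool* be the $m$ features with the largest $\|\hat v_i\|_\infty$.
3. Form the matrix whose rows are the $\hat v_i$ in the pool. Keep the $b$ features with the largest leverage scores.

Output every feature that was kept. (If a step has too few features, it takes them all.)

**Algorithm 2** SelectFeatures$(D,k,m,b)$

1. Start with $\mathcal K=\{\emptyset\}$.
2. For $j=0,\dots,k-1$, and each $K\in\mathcal K$ of size $j$, add $K\cup\{i\}$ to $\mathcal K$ for every $i\in$ Propose$(D,K,m,b)$.
3. Output $\hat K$ from (1).

### 4.1. Intuition of the Algorithm

Suppose $Q^*$ is $J$-measurable and the search has reached a set $K\subset J$ that is not yet sufficient. Let $2e$ be the largest variation of $Q^*$ in a $K$-cell, attained at $(C,a)$. Some $K$-measurable $Q$ is within $e$ of $Q^*$, so $BQ$ is within $\gamma e$ of $Q^*$. Hence $C$ contains two $J$-cells on which the *entire ranges* of $BQ(\cdot,a)$ are separated by $2(1-\gamma)e$.

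Smoothing turns this separation into a covariance between $BQ$ and one missing feature of $J$. That covariance shrinks with $1-\gamma$, so a search based on its absolute size would branch on polynomially many features at each of $k$ levels.

We show that the covariance is large in a *relative* sense. Center $BQ$ at a level between the two separated ranges. If irrelevant features strongly affect $BQ$ inside some $J$-cell, their random perturbations move that cell's mean away from zero. But one cell mean is always positive and another is always negative. The spread of the cell means therefore grows, and so does the covariance with a missing feature of $J$. Thus strong irrelevant signals force a comparably strong relevant one.

The learner does not know $Q$. However, $r+\gamma V_Q(s')$ is a linear function of $o_K$, and a leverage score maximizes the relative signal over all such functions at once. Since the scores sum to at most $q$, few features can score highly.

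### 4.2. Theoretical Analysis

For $\epsilon,\delta\in(0,1)$, write

$$\eta=\frac{(1-\gamma)\epsilon}{5},\qquad \Psi=\frac1{\sigma^k\alpha\delta}.$$

Note that $2^k|A|\le\Psi$. Running time counts arithmetic operations.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds under Assumptions 1 and 2. Run Algorithm 2 with $m,b$ as in (4), on $n\ge\Psi^c\eta^{-4}\log(2d)$ samples. With probability at least $1-\delta$ over $\theta$ and $D$, if $p_\theta$ is $\alpha$-covering then*

$$\mathrm{Loss}(\hat K,D)\le\frac{8}{(1-\gamma)^2}\Big(\min_{|J|\le k}\mathrm{Appr}(J)+\epsilon\Big). \tag{2}$$

*The list has size at most $(\Psi\log(1/\eta))^{ck}$, and the running time is at most $\Psi^{ck}\eta^{-c}\,nd$.*

For the analysis, fix a minimizer $J$ in (2). It does not depend on $\theta$ or $D$.

**Definition 2.** A set $K\subseteq J$ is *split* if there are a $K$-measurable $Q$ with values in $[0,1]$, a $K$-cell $C$, an action $a$ and a number $\lambda$ such that

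$$g(s)=(BQ)(s,a)-\lambda$$

is at least $\eta$ throughout one $J$-cell in $C$ and at most $-\eta$ throughout another.

For each split $K$, fix such a witness before $\theta$ is drawn. Necessarily $|g|\le1$ and $U=J\setminus K$ is nonempty. Index the $J$-cells $C_z\subseteq C$ by their feature values $z\in\{0,1\}^U$, and define

$$G_z=\mathbb E_{p_\theta}[g\mid C_z,a],\qquad \bar G=\max_z|G_z|,\qquad \Gamma_i=\mathrm{Cov}_{p_\theta}(g,\phi_i\mid C,a).$$

For every $\theta$, one $G_z$ is at least $\eta$ and another is at most $-\eta$. Therefore

$$\max_zG_z-\min_zG_z\ \ge\ \bar G\ \ge\ \eta. \tag{3}$$

The parameters are

$$
\begin{gathered}
\delta'=\frac{\delta}{4^{k+1}},\qquad \chi=\alpha\,\delta'^4\Big(\frac{\sigma^2}{3^9}\Big)^k,\qquad \zeta=\chi\eta,\qquad L=\frac{c_1\log^4(1/(\eta\delta'))}{\sigma\delta'^2},\\
\kappa=\frac{\sqrt k+2L}{\chi},\qquad m=\Big\lceil\frac{\Lambda q^3}{\zeta^2}\Big\rceil,\qquad b=\lceil16q\kappa^2\rceil .
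\end{gathered}\tag{4}
$$

Here $c_1$ is the absolute constant of Lemma 5, and $\Lambda=1$ in Theorem 1.

The proof rests on four lemmas, which are proved in Appendices A–D.

**Lemma 1 (A set that is not split suffices).** *If $K\subseteq J$ is not split, there is a $K$-measurable $Q^{(K)}$ with values in $[0,1]$, independent of $\theta$ and $D$, such that*

$$\|BQ^{(K)}-Q^{(K)}\|_\infty\le\mathrm{Appr}(J)+\frac{4\eta}{1-\gamma}.$$

**Lemma 2 (A missing feature is visible).** *Let $K$ be split. Under Assumption 1, with probability at least $1-\delta'$ over $\theta$, if $p_\theta$ is $\alpha$-covering then $\max_{i\in U}|\Gamma_i|\ge\chi\bar G$.*

**Lemma 3 (The total signal is comparable).** *Let $K$ be split. Under Assumptions 1 and 2, with probability at least $1-2^k\delta'$ over $\theta$, we have $\|\Gamma\|_2\le(\sqrt k+2L)\bar G$.*

**Lemma 4 (Propose keeps the feature).** *Let $K$ be split, with witness pair $(C,a)$, and let $|\Gamma_i|\ge\zeta$. Suppose the covariance matrix of the features given $(C,a)$ has operator norm at most $\Lambda$. Suppose every entry of every $\hat v_j$ at $(C,a)$ is within $\nu$ of its population value.*

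*(i) If $\nu\le\zeta/(4q)$, then $i$ is in the pool.*

*(ii) If $\nu\le\zeta/(4q\sqrt m)$ and $\|\Gamma\|_2\le\kappa|\Gamma_i|$, then $i$ is kept.*

*Proof of Theorem 1.*

**The perturbation.** There are at most $2^k$ subsets of $J$. Hence, except with probability $(2^k+4^k)\delta'\le\delta/2$, Lemmas 2 and 3 hold for all split sets. Fix such a $\theta$, and suppose $p_\theta$ is $\alpha$-covering. By (3), each split $K$ has a feature $i\in J\setminus K$ with

$$|\Gamma_i|\ge\zeta\qquad\text{and}\qquad\|\Gamma\|_2\le\kappa|\Gamma_i|. \tag{5}$$

**The data.** Let $\nu=\zeta/(4q\sqrt m)$. For a cell $C$ on at most $2k$ features, a Chernoff bound gives $|D_{C,a}|\ge\alpha n/2$ except with probability $e^{-\alpha n/8}$. Given which tuples fall in $D_{C,a}$, those tuples are i.i.d. By Hoeffding's inequality, the average of any fixed $[0,1]$-valued statistic is then within $\nu/3$ of its conditional mean, except with probability $2e^{-\alpha n\nu^2/9}$. We apply this to two families of statistics:

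* each $\phi_i(s)$, each coordinate of $o_K$, and their products, on the $K$-cells of every $K$ with $|K|<k$;
* $r+\gamma V_{Q^{(K)}}(s')$ for each $K\subseteq J$ that is not split, on all cells on at most $2k$ features.

There are $|A|(2d)^{O(k)}$ events in total, and $\nu^{-2}\le\Psi^{O(1)}\eta^{-4}$. For large enough $c$, they all hold except with probability $\delta/2$. In that case all empirical covariances are accurate to within $\nu$.

**The search.** The list contains $\emptyset\subseteq J$. Suppose it contains a split set $K\subseteq J$. Then $|K|<k$, so $K$ is expanded. Independent features have conditional covariance norm at most $1$. By (5) and Lemma 4(ii), the list also contains $K\cup\{i\}$ for some $i\in J\setminus K$. After at most $k$ such steps we reach a set $K^*\in\mathcal K$ with $K^*\subseteq J$ that is not split.

**The selection.** Let $Q=Q^{(K^*)}$. Its Bellman residual is at most $\mathrm{Appr}(J)+4\epsilon/5$. For any $K\in\mathcal K$, the function $B_D^{K^*\cup K}Q$ is within $\nu\le\epsilon/5$ of an average of $BQ$ over a cell on which $Q$ is constant. So Proposition 1 applies with $\xi=\mathrm{Appr}(J)+\epsilon$, which gives (2).

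**The running time.** Each set has at most $2^{k-1}|A|b$ children, and $b\le\Psi^{O(1)}\log^8(1/\eta)$. Hence

$$|\mathcal K|\le(2^k|A|b)^k\le\Psi^{O(k)}\log^{8k}(1/\eta).$$

A call to Propose costs $\Psi^{O(1)}nd$. A comparison in (1) builds and solves an MDP with at most $4^k$ states. This costs $O(nk)+\mathrm{poly}(\Psi/\eta)$ by policy iteration (Ye, 2011). The total is at most $|\mathcal K|^2\,nd\,\mathrm{poly}(\Psi/\eta)$. Finally, $\log^{16k}(1/\eta)\le(16k)!/\eta$, and $(16k)!\le\Psi^{O(k)}$ because $\Psi\ge2^k$. □

### 4.3. Extension to Correlated Features

Assumption 2 was used only for Lemma 3 and for the covariance bound in Lemma 4. Call $p_\theta$ *$\Lambda$-bounded* if the covariance matrix of the features given $(C,a)$ has operator norm at most $\Lambda$, for every action and every cell on fewer than $k$ features. For an $\alpha$-covering distribution, it suffices that the unconditional covariance norm be at most $\alpha\Lambda$.

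**Theorem 2.** *There is an absolute constant $c$ such that the following holds under Assumption 1 alone. Let $\Lambda\ge1$. Run Algorithm 2 with $m$ as in (4) and $b=m$, on $n\ge\Psi^c\eta^{-2}\log(2d)$ samples. With probability at least $1-\delta$, if $p_\theta$ is $\alpha$-covering and $\Lambda$-bounded then (2) holds. The running time is at most $(\Psi\Lambda/\eta)^{ck}\,nd$.*

*Proof.* Follow the proof of Theorem 1 with $\nu=\zeta/(4q)$, so that $\nu^{-2}\le\Psi^{O(1)}\eta^{-2}$. Lemma 2 gives the first inequality in (5). Since $b=m$, the whole pool is kept, and Lemma 4(i) suffices for the search. The list has size at most $(2^k|A|m)^k$. □

This version allows any logging policy and allows logical constraints among the features, subject to coverage and boundedness. Its sample size has the rate $\epsilon^{-2}$ and does not depend on $\Lambda$.

### 4.4. The Role of Smoothing and Coverage

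**Smoothing.** Take $\theta=0$, uniform features, two uniformly chosen actions and $\gamma=0$. Give reward 1 when the action equals the parity of $k$ unknown features, with the parity flipped with probability $1/4$. Any policy with loss below $1/2$ computes that parity. For fixed $k$, all known algorithms for this problem take time $d^{\Omega(k)}$ (see Valiant, 2015), and statistical query algorithms must do so (Blum et al., 1994).

**Coverage.** A learner who knows $J$ needs data only in the $2^k$ cells of $J$. The next result shows that selection does require data on cells of $2k$ features, even with smoothing and unlimited computation.

**Proposition 2.** *Let $S=\{0,1\}^d$ with the coordinates as features and $d\ge2k$. Let $|A|=2$, $\gamma=3/4$, and let $p_0$ be uniform in Assumption 1. Suppose $0<\epsilon\le1/72$ and $n\le4^k/(10^4\epsilon^2)$. For every learner there is an MDP whose $Q^*$ depends on $k$ features and on which the learned policy has loss above $\epsilon$ with probability at least $1/4$.*

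The proof is in Appendix E.

## 5. Related Work

Table 1 compares the closest results. The online methods in the table also solve an exploration problem, which we do not.

*Table 1. Methods for choosing $k$ of $d$ features.*

| Method | Data | Structure required | Time in $d$, for fixed $k$ |
|---|---|---|---|
| Jiang et al. (2015) | batch | nested candidates | does not cover all subsets |
| Rule (1) on all subsets | batch, covering | none | $d^{O(k)}$ |
| Efroni et al. (2022) | online | exogenous irrelevant features | $d^{O(k)}$ |
| Golowich et al. (2024) | online | block MDP with a depth-$k$ decoder | $d^{O(k)}$ |
| Kalai et al. (2009) | smoothed product | supervised labels | fixed polynomial |
| Theorem 1 | batch, covering, smoothed product | none | near-linear |
| Theorem 2 | batch, covering, smoothed, bounded covariance | none | near-linear |

### 5.1. Splitting and Testing

Refining a partition until its model stabilizes is the basis of model minimization (Givan et al., 2003). Jong & Stone (2005) and Hallak et al. (2013) choose abstractions by statistical tests. Hallak et al. (2015) learn factored dynamics greedily, under conditions that make parent variables detectable. Guo & Brunskill (2017) select features online in factored MDPs. Our search also inspects the model, but its proof needs only a set that is not split. A small such set can exist even when the only exact homomorphism is the identity.

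### 5.2. Model Selection in Batch RL

Xie & Jiang (2021) select among arbitrary value functions under realizability and a strong coverage condition, by enumerating pairs. Lee et al. (2022) prove oracle inequalities for nested classes in terms of Bellman completeness. Section 3 belongs to this line of work. Our contribution is the construction of the short list.

### 5.3. Smoothed Learning and Screening

The idea behind Lemma 2, that perturbation exposes interactions to low-order statistics, is due to Kalai et al. (2009). Brutzkus et al. (2020) use it to analyze greedy tree learning, and Chandrasekaran & Klivans (2025) extend smoothed junta learning to Markov random fields. These supervised results are polynomial in $2^k$, which our running time is not.

The pool in Algorithm 1 is a form of marginal screening (Fan & Lv, 2008), and leverage scores are a standard tool for subset selection (Mahoney & Drineas, 2009). Lemma 5 adapts to the solid cube a rotation argument that Kane (2011) used for Gaussian polynomials. The step specific to RL is Lemma 1: unless a feature set already suffices, Bellman contraction supplies a witness of both signs. Through (3), this lets us compare the relevant signal with the total.

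## 6. Conclusion

With smoothed data that cover the cells of $2k$ features, one can compete with the best $k$-feature abstraction of an arbitrary finite MDP without enumerating subsets. For independent features, the exponents of $d$, the horizon and the accuracy in the running time do not depend on $k$. For correlated features with bounded covariance, we prove this only for the exponent of $d$.

The constants are large and have not been optimized. We do not know whether the factor $2^{O(k^2)}$ can be reduced to $2^{O(k)}$, or whether Lemma 3 extends to weakly dependent features.

## A. Proof of Lemma 1

For a state $s$ in the $K$-cell $C$, define

$$(TQ)(s,a)=\max_{J\text{-cells }C'\subseteq C}\ \min_{x\in C'}\,(BQ)(x,a).$$

This is a $\gamma$-contraction on the $K$-measurable functions with values in $[0,1]$. Let $Q$ be its fixed point.

Fix an action $a$ and a $J$-cell $C'\subseteq C$. Then

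$$\min_{C'}BQ(\cdot,a)\ \le\ Q(C,a)\ \le\ \max_{C'}BQ(\cdot,a)+2\eta .$$

The left inequality follows from the definition of $T$. If the right one failed, then $C'$ and the cell attaining the maximum in $T$ would show that $K$ is split, with $\lambda=Q(C,a)-\eta$.

Every number between the minimum and maximum of $BQ(\cdot,a)$ on $C'$ is its average under some distribution on $C'$. So there is a weighting $w$ with $\|B_w^JQ-Q\|_\infty\le2\eta$. By (F1), $\|Q-Q_w^J\|_\infty\le2\eta/(1-\gamma)$. Hence

$$\|BQ-Q\|_\infty\le\|BQ_w^J-Q_w^J\|_\infty+(1+\gamma)\|Q-Q_w^J\|_\infty\le\mathrm{Appr}(J)+\frac{4\eta}{1-\gamma}.\qquad\square$$

## B. Proof of Lemma 2

Write $\mu_i=\mu_i(a)$. The derivative of $\log(1+\theta_i(\phi_i-\mu_i))$ in $\theta_i$ is an affine function of $\phi_i\in\{0,1\}$. Computing its slope shows that, for any nonempty set of states $E$ and any $\theta\in[-\frac12,\frac12]^d$,

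$$\frac{\partial}{\partial\theta_i}\mathbb E_{p_\theta}[g\mid E,a]=\frac{\mathrm{Cov}_{p_\theta}(g,\phi_i\mid E,a)}{(1+\theta_i(1-\mu_i))(1-\theta_i\mu_i)}. \tag{6}$$

The denominator lies in $[\frac12,\frac32]$.

Condition on the coordinates of $\theta$ outside $U$. This fixes every $G_z$, because the factors indexed by $U$ are constant on $(C_z,a)$. Let $\pi_z$ be the probability of $C_z$ given $(C,a)$ when $\theta_U=0$, and let $\pi_{\min}$ be the least of these. For $t$ in the box $[-\frac12,\frac12]^U$, define

$$\rho_z(t)=\prod_{i\in U}\big(1+t_i(z_i-\mu_i)\big),\qquad Z=\sum_z\pi_z\rho_z,\qquad Y=\sum_z\pi_zG_z\rho_z .$$

Both $\rho_z$ and $Z$ lie in $[2^{-k},(3/2)^k]$. The ratio $F=Y/Z$ is the mean of $g$ given $(C,a)$ when $\theta_U=t$.

**Step 1: some derivative is large somewhere.** Consider a one-variable function

$$f(t)=u_1(1+t(1-\mu))+u_0(1-t\mu),\qquad \mu\in[0,1].$$

Then $u_1=f'(0)+\mu f(0)$ and $u_0=(1-\mu)f(0)-f'(0)$. So $|u_0|$ and $|u_1|$ are at most $3\max_{|t|\le1/2}|f(t)|$. Applying this one coordinate at a time gives

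$$\max_z|u_z|\le3^k\max_t\Big|\sum_zu_z\rho_z(t)\Big| \tag{7}$$

for any coefficients $u_z$.

Let $\Delta$ be the maximum of $|\partial_iF(t)|$ over $i\in U$ and $t$ in the box, attained at $(i,t^*)$. Then $|F-F(0)|\le k\Delta/2$ on the box. Apply (7) to

$$Y-F(0)Z=\sum_z\pi_z(G_z-F(0))\rho_z .$$

This gives $\pi_z|G_z-F(0)|\le(9/2)^kk\Delta/2$ for every $z$. By (3), some $z$ has $|G_z-F(0)|\ge\bar G/2$. Therefore

$$\Delta\ge\frac{\pi_{\min}\bar G}{k(9/2)^k}.$$

The polynomial $W=Z\,\partial_iY-Y\partial_iZ=Z^2\partial_iF$ has degree at most two in each variable, and $|W(t^*)|\ge4^{-k}\Delta>0$.

**Step 2: it is rarely small.** Let $x$ be uniform on $[-\sigma,\sigma]$ and let $|x^*|\le1/2$. For any complex number $y$,

$$\frac{|x^*-y|}{|x-y|}\le1+\frac1{|x-y|},\qquad \mathbb E\Big(1+\frac1{|x-y|}\Big)^{1/2}\le1+\frac2{\sqrt\sigma}\le\frac3{\sqrt\sigma}.$$

Let $f$ be a nonzero polynomial of degree at most two. Factoring $f$ and applying Cauchy–Schwarz gives $\mathbb E|f(x^*)/f(x)|^{1/4}\le3/\sqrt\sigma$.

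Now replace the coordinates of $t^*$ by those of $\theta_U$, one at a time. Almost surely, $W$ is nonzero at every intermediate point. Successive conditioning gives

$$\mathbb E\,|W(t^*)/W(\theta_U)|^{1/4}\le(3/\sqrt\sigma)^k .$$

By Markov's inequality, with probability at least $1-\delta'$,

$$|W(\theta_U)|\ge\delta'^4(\sigma^2/81)^k\,|W(t^*)| .$$

**Step 3: conclusion.** By (6), $|\Gamma_i|\ge|W(\theta_U)|/(2(9/4)^k)$. If $p_\theta$ is $\alpha$-covering, then $\pi_z\rho_z/Z\ge\alpha$ at $\theta_U$, so $\pi_{\min}\ge\alpha3^{-k}$. Combining these bounds and using $2k\le2^k$,

$$|\Gamma_i|\ge\frac{\alpha\,\delta'^4\sigma^{2k}\,\bar G}{\big(2\cdot\frac94\cdot81\cdot4\cdot\frac92\cdot3\big)^k}=\chi\bar G .\qquad\square$$

## C. Proof of Lemma 3

We first show that at a random point, the gradient of a multilinear function is rarely much larger than its value. The bound does not depend on the dimension.

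**Lemma 5.** *There is an absolute constant $c_1$ with the following property. Let $G(\theta)=\sum_{I\subseteq[d]}g_I\prod_{i\in I}\theta_i$ with $\sum_Ig_I^2\le1$. Let $\sigma,\eta,\delta'\in(0,\frac12]$, and let $\theta$ be uniform on $[-\sigma,\sigma]^d$. With probability at least $1-\delta'$,*

$$\|\nabla G(\theta)\|_2\le\frac{c_1\log^4(1/(\eta\delta'))}{\sigma\delta'^2}\,\max\{|G(\theta)|,\eta\}.$$

*Proof.*

**Step 1: truncation.** Let $N=\lceil\log_2(1/(\eta\delta'))\rceil$. Write $G=H+H'$, where $H$ contains the terms of degree at most $N$. Distinct multilinear monomials are orthogonal, and $\mathbb E\theta_i^2\le1/12$. Hence

$$\mathbb E\big[H'^2+\|\nabla H'\|_2^2\big]\le\max_{j>N}\big(12^{-j}+j\,12^{1-j}\big)\le4^{-N}\le\eta^2\delta'^2 .$$

So $|H'|\le\eta$ and $\|\nabla H'\|_2\le\eta$, except with probability $\delta'/2$.

**Step 2: a bound on the circle.** Let $f$ be a nonzero trigonometric polynomial of degree at most $N$. It is a constant multiple of $e^{-\mathrm iNt}\prod_j(e^{\mathrm it}-z_j)$, with at most $2N$ roots $z_j$. Put

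$$\Omega(t)=N+\sum_j|e^{\mathrm it}-z_j|^{-1}\ge1 .$$

Logarithmic differentiation gives $|f'/f|\le\Omega$ and $|(f'/f)'|\le\Omega+\Omega^2$. Since $f''/f=(f'/f)^2+(f'/f)'$, it follows that $|f'|+|f''|\le4\Omega^2|f|$.

For uniform $t$ and $\tau<1$, the event $|e^{\mathrm it}-z_j|<\tau$ has probability at most $\arcsin(\tau)/\pi\le\tau/2$. Take $\tau=\beta/N$, where $\beta\in(0,1)$ is chosen below. Outside a fraction $\beta$ of the circle we have $\Omega\le3N^2/\beta$, and so

$$|f'(t)|+|f''(t)|\le36N^4\beta^{-2}|f(t)|. \tag{8}$$

This also holds trivially when $f\equiv0$.

**Step 3: a stationary path.** Let $(x_i,y_i)$ be the first two coordinates of independent uniform points on the unit sphere in $\mathbb R^3$. Each $x_i$ is uniform on $[-1,1]$, and the law of $(x_i,y_i)$ is rotation invariant. Let $\omega_i$ be independent fair bits, and define

$$\theta_i(t)=\sigma\big(x_i\cos(\omega_it)+y_i\sin(\omega_it)\big),\qquad f(t)=H(\theta(t)).$$

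The path is stationary, $\theta(0)$ has the required law, and $f$ has degree at most $N$. Averaging over $t$ shows that (8) holds at $t=0$ with probability at least $1-\beta$.

Since $H$ is multilinear,

$$\Xi:=f'(0)-f''(0)=\sigma\sum_i\partial_iH\,\omega_i(x_i+y_i)-\sigma^2\sum_{i\ne j}\partial_{ij}H\,\omega_i\omega_j\,y_iy_j ,$$

with all derivatives evaluated at $\theta(0)=\sigma x$.

**Step 4: $\Xi$ detects the gradient.** Condition on $x$, and suppose $\nabla H\ne0$. The quantity

$$\Upsilon=\frac{\sum_i(\partial_iH)^2(x_i^2+y_i^2)}{\|\nabla H\|_2^2}$$

lies in $[0,1]$. Its conditional mean is at least $1/2$, because $\mathbb E[y_i^2\mid x]=(1-x_i^2)/2$. So $\Upsilon\ge1/4$ with probability at least $1/3$.

Condition further on all the $|y_i|$. Write $y_i=e_i|y_i|$ and $\omega_i=(1+e_i')/2$, where the $e_i,e_i'$ are independent uniform signs. Then $\Xi$ is a polynomial of degree at most four in these signs. The coefficients of $e_i$ and $e_i'$ are $\sigma\,\partial_iH\,|y_i|/2$ and $\sigma\,\partial_iH\,x_i/2$. The second sum does not contribute to them, since each of its monomials contains some $e_ie_j$. By Parseval's identity,

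$$\mathbb E\,\Xi^2\ge\sigma^2\Upsilon\|\nabla H\|_2^2/4 .$$

Bonami's lemma states that a polynomial of degree $j$ in uniform signs has fourth moment at most $9^j$ times its squared second moment (O'Donnell, 2014, Chapter 9). By the Paley–Zygmund inequality, $\Xi^2\ge\frac12\mathbb E\,\Xi^2$ with probability at least $1/(4\cdot9^4)$. Therefore, for every $x$,

$$\Pr\big(|\Xi|\ge\sigma\|\nabla H\|_2/6\ \big|\ x\big)\ge c_2:=1/(12\cdot9^4).$$

**Step 5: conclusion.** If $\sigma\|\nabla H\|_2>216N^4\beta^{-2}|H|$ at $\theta(0)$, then by Step 4, inequality (8) fails at $t=0$ with conditional probability at least $c_2$. By Step 3, this event about $\theta(0)$ has probability at most $\beta/c_2$.

Take $\beta=c_2\delta'/2$ and combine with Step 1. With probability at least $1-\delta'$,

$$\|\nabla G\|_2\le\eta+\frac{216N^4}{\sigma\beta^2}\,(|G|+\eta),$$

which implies the claim. □

*Proof of Lemma 3.* By Assumption 2, the product $\prod_{i\notin J}(1+\theta_i(\phi_i-\mu_i))$ has mean one under $p_0(\cdot\mid C_z,a)$. Hence $G_z$ is multilinear in $(\theta_i)_{i\notin J}$, with coefficients

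$$g_I=\mathbb E_{p_0}\Big[g\prod_{i\in I}(\phi_i-\mu_i)\ \Big|\ C_z,a\Big].$$

The products inside this expectation are orthogonal and have norm at most one. Bessel's inequality gives $\sum_Ig_I^2\le1$. By Lemma 5, a union bound and (3), with probability at least $1-2^k\delta'$ we have $\|\nabla G_z\|_2\le L\bar G$ for every $z$.

For $i\notin J$, the mean of $\phi_i$ given $(C_z,a)$ does not depend on $z$. So

$$\Gamma_i=\sum_zp_\theta(C_z\mid C,a)\,\mathrm{Cov}_{p_\theta}(g,\phi_i\mid C_z,a).$$

By (6) and convexity of the norm, these coordinates of $\Gamma$ have Euclidean norm at most $\frac32L\bar G$.

For $i\in J$, the feature $\phi_i$ is constant on each $C_z$, so $|\Gamma_i|\le\bar G$. These coordinates contribute at most $\sqrt k\,\bar G$. □

## D. Proof of Lemma 4

Let $v_j$ be the population version of $\hat v_j$, and let $Q$ be the witness. Since $Q$ is $K$-measurable, $r+\gamma V_Q(s')=\langle u,o_K\rangle$ for a vector $u$ with entries in $[0,1]$. Conditioning on $s$ gives $\Gamma_j=\langle u,v_j\rangle$ for every $j$.

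**(i)** Let $O$ be a coordinate of $o_K$, and let $y_j=\mathrm{Cov}(O,\phi_j\mid C,a)$. By Cauchy–Schwarz,

$$\|y\|_2^2=\mathrm{Cov}\big(O,\langle y,\phi\rangle\mid C,a\big)\le\tfrac12\sqrt\Lambda\,\|y\|_2 ,$$

so $\|y\|_2^2\le\Lambda/4$.Since $|\Gamma_i|\ge\zeta$, we have $\|v_i\|_\infty\ge\zeta/q$. Any $j$ with $\|\hat v_j\|_\infty\ge\|\hat v_i\|_\infty$ therefore satisfies

$$\|v_j\|_\infty\ge\zeta/q-2\nu\ge\zeta/(2q).$$

Each of the at most $q$ coordinates accounts for at most $\Lambda q^2/\zeta^2$ such features. So there are at most $m$ of them, counting $i$ itself, and $i$ is in the pool.

**(ii)** The vector $x$ with entries $x_j=\langle u,\hat v_j\rangle$, for $j$ in the pool, lies in the column space of the matrix. Each entry is within $q\nu$ of $\Gamma_j$. Hence

$$|x_i|\ge|\Gamma_i|/2,\qquad \|x\|_2\le\|\Gamma\|_2+q\nu\sqrt m\le2\|\Gamma\|_2 .$$

The leverage score of $i$ is thus at least $1/(16\kappa^2)$. The scores sum to at most $q$, so at most $16q\kappa^2\le b$ features score this highly. Therefore $i$ is kept. □

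## E. Proof of Proposition 2

Let $u_1(s)$ indicate that features $1,\dots,k$ all equal one. Let $u_2(s)$ indicate the same for features $k+1,\dots,2k$. Put $E=\{s:u_1(s)=u_2(s)=1\}$ and $t=3\epsilon$. For actions $a\in\{0,1\}$, define

$$Q_1(s,a)=\tfrac12+t\,u_1(s)\mathbf 1\{a=0\},\qquad Q_2(s,a)=\tfrac12-t\,u_2(s)\big(1+\tfrac12\mathbf 1\{a=0\}\big).$$

Then $V_{Q_1}=\frac12+tu_1$ and $V_{Q_2}=\frac12-tu_2$.

**The two MDPs.** They share their transitions. From $(s,a)$, the next state is all ones with probability $\lambda(s,a)$, and all zeros otherwise. Set $\lambda=0$ on $E$, and $\lambda=(Q_1-Q_2)/(2\gamma t)$ elsewhere. This is a probability, since $0\le Q_1-Q_2\le\frac32t=2\gamma t$ outside $E$.

In MDP $j$, the reward takes values in $\{0,\frac14\}$ and has mean

$$R_j=Q_j-\gamma\,\mathbb E\,V_{Q_j}(s').$$

Outside $E$, both means equal $(Q_1+Q_2)/2-\frac38$. On $E$, we have $R_j=Q_j-\frac38$. Since $t\le1/24$, all the Bernoulli parameters $4R_j$ lie in $[\frac14,\frac34]$. By construction, $Q_j$ is the optimal Q-function of MDP $j$.

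**Indistinguishability.** The Bernoulli parameters differ only on $E$, and by at most $10t$. A sample in $E$ therefore contributes KL divergence at most $(10t)^2/(3/16)=4800\epsilon^2$. Also $\mathbb E_\theta\,p_\theta(E)=4^{-k}$. So the divergence between the two laws of $(\theta,D)$ is at most

$$4800\,\epsilon^2\,n\,4^{-k}\le0.48 .$$

By Pinsker's inequality, their total variation distance is below $1/2$.

**The loss.** At the all-ones state, action 1 loses at least $t$ in the first MDP, and action 0 loses at least $t/2$ in the second. Both exceed $\epsilon$. The learner's two error probabilities sum to more than $1/2$, so one of them is at least $1/4$. □
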